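# Semidefinite approximation of maximum eigenvalue functions: a power lower bound, and polylogarithmic size for matrix convex quartics

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large an affine eigenvalue problem, with any number of auxiliary variables, must be in order to reproduce a fixed nonlinear one to accuracy $\varepsilon$ on a ball. For every $\theta<1/4$ we construct a convex function $\inf_{N\in\mathcal N}\lambda_1(A(x)+N)$ that requires matrices of order at least $\varepsilon^{-\theta}$ for all small $\varepsilon$. The mapping $A$ is quartic and matrix convex modulo the subspace $\mathcal N$, and its dimensions depend on $\theta$ but not on $\varepsilon$. The same bound holds for the convex hull of a fixed nonconvex bilinear matrix inequality, and for separable states in a sufficiently large fixed dimension. Thus convex semialgebraic sets need not have semidefinite approximations of polylogarithmic size. In contrast, if $A$ is a polynomial mapping of degree at most four in $m$ variables and is matrix convex in the Löwner order, then order $O(\log^{m+1}(1/\varepsilon))$ suffices for $\lambda_1(A(x))$.

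**Keywords** Eigenvalue optimization · Matrix-convex · Semidefinite programming · Spectrahedral shadow · Extension complexity · Sum of squares · Bilinear matrix inequality

**Mathematics Subject Classification** 90C22 · 90C25 · 15A18 · 14P10 · 52A27

## 1 Introduction

Eigenvalue optimization is best understood when the matrix depends affinely on the variables. The problem is then a semidefinite program, and Oustry (1999) described its second-order behavior by means of the $\mathcal U$-Lagrangian of Lemaréchal et al. (2000). Huang et al. (2017) took up the model

$$(P)\qquad \min_{x\in R^m}\ \lambda_1(A(x)),$$

in which $A:R^m\to S_n$ is matrix convex, and applied their analysis to bilinear matrix inequalities (BMIs). The motivation is that nonlinear mappings cover more problems than affine ones. Auxiliary variables can absorb much nonlinearity, however, so this raises a quantitative question: what does it cost to return to the affine case?

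Sometimes the return is exact. Nie (2011) constructed semidefinite representations of matrix convex polynomial inequalities under a sum of squares condition, which covers all matrix convex quadratic mappings, and under a strictness condition on compact domains. Helton and Nie (2009) conjectured that every convex semialgebraic set has such a representation. Scheiderer (2018) disproved this. Further counterexamples include separable states (Fawzi 2021), copositive matrices (Bodirsky et al. 2022) and, in a recent preprint, hyperbolicity cones (OpenAI 2026).

These results give no rate, and the absence of an exact representation can be harmless. The second-order cone is not polyhedral, yet it has lifted polyhedral approximations of size logarithmic in $1/\varepsilon$ (Ben-Tal and Nemirovski 2001). The matrix logarithm is not semialgebraic, yet it has very small semidefinite approximations (Fawzi et al. 2019). The lower bounds of Lee et al. (2015) and Harrow et al. (2019) do cover approximations, but they concern growing dimension. To our knowledge, no lower bound growing like a power of $1/\varepsilon$ was known for any fixed convex semialgebraic set.

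The goal of this work is to prove such a bound, and to locate it relative to $(P)$. Write $\operatorname{sz}(f,\varepsilon)$ for the least order of a linear matrix inequality that represents $f$ within $\varepsilon$ on the unit ball. We obtain two results.

1. For every $\theta<1/4$ there are a subspace $\mathcal N\subset S_n$ and a quartic mapping $A$, with second derivatives in $S_n^++\mathcal N$, such that the convex function $f(x)=\inf_{N\in\mathcal N}\lambda_1(A(x)+N)$ satisfies $\operatorname{sz}(f,\varepsilon)\ge\varepsilon^{-\theta}$ for all small $\varepsilon$ (Theorem 3.2). The dimensions $m$ and $n$ depend only on $\theta$.
2. If $A$ is a matrix convex polynomial mapping of degree at most four, then $\operatorname{sz}(\lambda_1\circ A,\varepsilon)=O(\log^{m+1}(1/\varepsilon))$ (Theorem 4.1). No transversality, strictness or sum of squares condition is needed.

In degree four, the size is therefore polynomial in the number of correct digits under matrix convexity, and it can be exponential once matrix convexity holds only modulo a subspace.

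The lower bound starts from Scheiderer's idea of using the translates of a nonnegative form that is not a sum of squares. His argument differentiates a factorization at a generic point. An approximate factorization may oscillate at every scale, so this step is not available. We compose the form with an inner product, in the spirit of lifting arguments in communication complexity. Averaging then makes one factor smooth. Next we show that the square root of a smooth positive semidefinite matrix of order $r$ is nearly polynomial around most points, at scales slightly below $1/r$. The upper bound rests on a rigidity property: finitely many coordinate systems diagonalize, up to a constant factor, all the scalar forms $z^\top H(\cdot)z$ of a matrix convex quartic form $H$.

The paper is organized as follows. Section 2 collects the preliminaries. Section 3 proves the lower bound and Sect. 4 the upper bound. Section 5 applies the lower bound to BMIs and separable states, and Sect. 6 concludes.

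We use the following notation. $S_n$ is the space of real symmetric matrices of order $n$, $S_n^+$ is its positive semidefinite cone, $A\cdot B=\operatorname{tr}AB$, and $\lambda_1$ is the largest eigenvalue. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and the operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The closed unit ball is $\mathbb B$. A *form* is a homogeneous polynomial. For a space $\mathcal W$ of real functions, $\Sigma(\mathcal W)$ is the cone of sums of squares of its elements. The letter $C$ denotes a constant that may change from line to line. It never depends on $\varepsilon$ or on the size $r$ of an approximation.

## 2 Preparation and preliminary results

### 2.1 Affine models

**Definition 2.1** A set $\mathcal S$ has a *semidefinite representation of size $r$* if

$$\mathcal S=\{x:\ \mathcal L(x,w)\succeq0\text{ for some }w\}$$

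for an affine mapping $\mathcal L$ with values in $S_r$. An *affine model of size $r$* is a function

$$g(x)=\inf\{\tau:\ \mathcal L(x,\tau,w)\succeq0\text{ for some }w\},\tag{2.1}$$

where $\mathcal L$ is again affine with values in $S_r$. We let $\operatorname{sz}(f,\varepsilon)$ be the least size of an affine model with $|f-g|\le\varepsilon$ on $\mathbb B$.

The number of auxiliary variables and the real coefficients are unrestricted. Every function $\inf_w\lambda_1(\mathcal A(x,w))$ with $\mathcal A$ affine is an affine model.

The next lemma is a version of the factorization theorem of Yannakakis (1991) and Gouveia et al. (2013).

**Lemma 2.1** *Let $\mathcal S\ne\emptyset$ have a semidefinite representation of size $r$. There are matrices $U(x),V(\ell)\in S_{r+1}^+$ such that $\ell(x)=U(x)\cdot V(\ell)$ for every $x\in\mathcal S$ and every affine function $\ell$ that is nonnegative on $\mathcal S$.*

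*Proof* Let $E$ be the sum of the ranges of the feasible matrices $\mathcal L(x,w)$. Restrict $(x,w)$ to the affine subspace on which $\mathcal L(x,w)E^\perp=0$. This subspace contains all feasible points. At a suitable average of feasible points, $\mathcal L$ is positive definite on $E$. Strong duality for the minimization of $\ell$ therefore gives $Z\succeq0$ and $\ell_0\ge0$ with $\ell(x)=\mathcal L(x,w)\cdot Z+\ell_0$ on the subspace. Choose a feasible $w(x)$ for each $x\in\mathcal S$, and put $U(x)=\operatorname{diag}(\mathcal L(x,w(x)),1)$ and $V(\ell)=\operatorname{diag}(Z,\ell_0)$. □

### 2.2 Matrix convexity

**Definition 2.2** Let $\mathcal N$ be a subspace of $S_n$. A polynomial mapping $A:R^m\to S_n$ is *matrix convex modulo $\mathcal N$* if

$$D^2A(x)[h,h]\in S_n^++\mathcal N\qquad\text{for all }x,h\in R^m.$$

For $\mathcal N=\{0\}$ it is called *matrix convex*.

Both notions are instances of convexity with respect to a cone (Bonnans and Shapiro 2000). The second is convexity in the Löwner order, as used by Huang et al. (2017).

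**Lemma 2.2** *Let $A$ be matrix convex modulo $\mathcal N$. Suppose that some $z\ne0$ satisfies $z^\top Nz=0$ for all $N\in\mathcal N$. Then*

$$f(x)=\inf_{N\in\mathcal N}\lambda_1(A(x)+N)\tag{2.2}$$

*is finite and convex.*

*Proof* The function $\pi(M)=\inf_{N\in\mathcal N}\lambda_1(M+N)$ is at least $z^\top Mz/|z|^2$. It is therefore finite, sublinear and continuous. It is also nondecreasing with respect to the closure of $S_n^++\mathcal N$. For $0\le\alpha\le1$, the matrix $\alpha A(x)+(1-\alpha)A(y)-A(\alpha x+(1-\alpha)y)$ lies in that closure, since it is an integral of second derivatives against a nonnegative weight. Hence $\pi\circ A$ is convex. □

We also need two scalar facts. First, the fourth root of a convex quartic form $q$ is a seminorm. Its zero set $\ker q$ is thus a subspace, $q$ is invariant under translations by $\ker q$, and

$$0\le q(u_1+\dots+u_k)\le k^3\big(q(u_1)+\dots+q(u_k)\big).\tag{2.3}$$

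Second, let $F=F_2+F_3+F_4$ be convex, where $F_j$ is a form of degree $j$. Then $2F_2+6tF_3+12t^2F_4\ge0$ for all real $t$. It follows that

$$F_2,F_4\ge0,\qquad F_3^2\le\tfrac83F_2F_4,\qquad F\ge\tfrac13F_4.\tag{2.4}$$

## 3 A power lower bound

For positive integers $a,b$ put

$$\mathcal X=\{(x,Y)\in R^a\times R^{a\times b}:|x|\le3,\ \|Y\|_F\le1\},\qquad \mathcal Y=\{(v,t)\in R^b\times R^a:|v|\le1,\ |t|\le1\}.$$

We study positive semidefinite factorizations of the function $c(x+Yv-t)$ on $\mathcal X\times\mathcal Y$, where $c$ is a quartic form on $R^a$.

### 3.1 Smoothing by averaging

The following estimate is a variant of the Sobolev estimate for the Radon transform (Natterer 1986). The number of derivatives gained does not depend on $a$.

**Lemma 3.1** *Let $b=2k+2$. Let $U:\mathcal X\to S_r^+$ be Borel with $\operatorname{tr}U\le r$, and extend it by zero. Define*

$$Z_v(s)=\mathbb E\,U(s-Yv,Y),\qquad s\in R^a,$$

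*where $Y$ is uniform on $\{\|Y\|_F\le1\}$. Then, for some $v$ with $|v|\le1$, the Sobolev norm of $Z_v$ in $H^{k+1}(R^a)$ is at most $Cr$. Here matrices carry the Frobenius norm, and $C$ depends only on $a$ and $b$.*

*Proof* Let $\widetilde U(\omega,Y)$ be the Fourier transform of $U$ in $x$. Then

$$\widehat Z_v(\omega)=\mathbb E\,\widetilde U(\omega,Y)e^{-i\omega^\top Yv}.$$

Fix $\omega\ne0$ and put $e=\omega/|\omega|$. Decompose $Y=e\eta^\top+Y'$ orthogonally, with $\eta\in R^b$ and $e^\top Y'=0$. Up to a constant factor, $\widehat Z_v(\omega)$ is the Fourier transform of $\eta\mapsto\int\widetilde U(\omega,e\eta^\top+Y')\,dY'$ at the point $|\omega|v$. Plancherel's theorem in $\eta$, and the Cauchy–Schwarz inequality on the bounded range of $Y'$, give

$$\int_{R^b}\|\widehat Z_v(\omega)\|_F^2\,dv\le C|\omega|^{-b}\int\|\widetilde U(\omega,Y)\|_F^2\,dY.$$

Multiply by $|\omega|^b$ and integrate over $\omega$. Since $\|U\|_F\le r$, the right side becomes at most $Cr^2$. Hence some $v$ in the unit ball satisfies $\int|\omega|^{2k+2}\|\widehat Z_v\|_F^2\,d\omega\le Cr^2$. Moreover, $\|Z_v\|_F\le r$ and $Z_v$ is supported in $4\mathbb B$, so its $L^2$ norm is at most $Cr$. □

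### 3.2 Square roots of smooth matrices

Write $\Delta_\rho\psi(t)=\psi(t+\rho)-\psi(t)$. The next lemma assumes no spectral gap and no lower bound on the eigenvalues.

**Lemma 3.2** *Let $k\ge2$ be even. Let $Z:R\to S_r^+$ be of class $C^k$, with $\|Z^{(j)}\|\le M$ on $R$ for $0\le j\le k$. Suppose that $0<\sigma\le1/(1000k)$ and $0<\rho\le\sigma^2$. Then*

$$\|\Delta_\rho^kZ^{1/2}(t)\|\le C\sqrt M\,\sigma^{k/2}$$

*for all $t\in[-2,2]$ outside a set of measure at most $Cr\rho\,\sigma^{-2}\log(1/\sigma)$. The constant $C$ depends only on $k$.*

*Proof* We may assume $M=1$. Put $N=\sigma/\rho$ and $\tau=\sigma^k$. Cover $[-2,2]$ by $O(1/\sigma)$ intervals $[s_0,s_0+\sigma]$, and fix one of them. We proceed in three steps.

(1) Consider the matrix polynomial

$$P(s)=\sum_{j<k}\frac{(s-s_0)^j}{j!}Z^{(j)}(s_0)+\frac{(s-s_0)^k}{k!}I.$$

Since $k$ is even, Taylor's theorem gives

$$0\preceq Z(s)\preceq P(s)\preceq Z(s)+\frac{2(s-s_0)^k}{k!}I\qquad(s\in R).$$

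Positive semidefinite matrices satisfy $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$ (Bhatia 1997, Theorem X.1.1). Therefore

$$\|(P(s)+\tau I)^{1/2}-Z(s)^{1/2}\|\le C\sigma^{k/2}\qquad(s_0\le s\le s_0+2\sigma).\tag{3.1}$$

Also, $\|P(s)\|\le3$ for complex $s$ with $|s-s_0|\le1$.

(2) For $\lambda>0$ put $G_\lambda(s)=\lambda(P(s)+\lambda I)^{-1}$. This rational function has norm at most one on the real line and vanishes at infinity. The polynomial $\det(P+\lambda I)$ has degree $kr$ and no real root. Let $p_1,\dots,p_{kr/2}$ be its roots in the upper half-plane, listed with multiplicity. The maximum principle, applied to $G_\lambda(s)\prod_j(s-p_j)/(s-\bar p_j)$, gives

$$\|G_\lambda(s)\|^2\le\prod_j\frac{|s-\bar p_j|^2}{|s-p_j|^2}=\prod_j\Big(1+\frac{4\operatorname{Im}s\,\operatorname{Im}p_j}{|s-p_j|^2}\Big)\qquad(\operatorname{Im}s\ge0).\tag{3.2}$$

Call a real point $t$ *good for $\lambda$* if

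$$\min_j|t-p_j|\ge\frac1N\qquad\text{and}\qquad\sum_j\frac{\operatorname{Im}p_j}{|t-p_j|^2}\le N.$$

Each summand has integral $\pi$ over $R$. The points that are not good thus have measure at most $3kr/N$.

Let $t$ be good and $|s-t|\le1/(2N)$. Then $|s-p_j|\ge|t-p_j|/2$, so (3.2) and complex conjugation give $\|G_\lambda(s)\|\le e^4$. Apply the Schwarz lemma to $G_\lambda(s)-G_\lambda(t)$, and use $\|G_\lambda(t)\|\le1$. This yields

$$\|G_\lambda(s)\|\le\tfrac54\qquad\text{on }\ \mathbb D=\{s\in\mathbb C:|s-t|\le1/(500N)\}.\tag{3.3}$$

(3) Let $t\in[s_0,s_0+\sigma]$ be good for every $\lambda\in\{\tau,2\tau,4\tau,\dots\}$ with $\lambda\le12$. This excludes a set of measure at most $Cr\log(1/\sigma)/N$. For such a $\lambda$ and for $\mu\in[\lambda/2,\lambda]$, we have

$$P+\mu I=(P+\lambda I)\big(I-(1-\mu/\lambda)G_\lambda\big).$$

By (3.3), $P+\mu I$ is invertible on $\mathbb D$ and $\|(P+\mu I)^{-1}\|\le4/\mu$ there. The same bound holds for $\mu\ge6$, because $\|P\|\le3$. It therefore holds for all $\mu\ge\tau$. Consequently

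$$\Theta(s)=\frac1\pi\,(P(s)+\tau I)\int_0^\infty\big(P(s)+(\tau+\mu)I\big)^{-1}\mu^{-1/2}\,d\mu$$

is holomorphic inside $\mathbb D$, with norm at most $16\tau^{-1/2}$. For real $s$ it equals $(P(s)+\tau I)^{1/2}$.

Since $k\rho\le1/(1000N)$, Cauchy's estimate gives

$$\|\Delta_\rho^k\Theta(t)\|\le C\tau^{-1/2}(N\rho)^k=C\sigma^{k/2}.$$

Combine this with (3.1), and add the exceptional measures over the $O(1/\sigma)$ intervals. □

### 3.3 The size of approximate factorizations

**Theorem 3.1** *For every $\theta\in(0,1/4)$ there is an integer $b$ with the following property. Let $a$ be arbitrary, and let $c$ be a quartic form on $R^a$ that is not a sum of squares of polynomials. If $\varepsilon>0$ is small enough, depending on $c$ and $\theta$, and if $U:\mathcal X\to S_r^+$ and $V:\mathcal Y\to S_r^+$ satisfy*

$$|U(x,Y)\cdot V(v,t)-c(x+Yv-t)|\le\varepsilon\qquad\text{on }\mathcal X\times\mathcal Y,\tag{3.4}$$

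*then $r>\varepsilon^{-\theta}$.*

*Proof* Choose $\delta>0$ with $(4+\delta)\theta\le1-3\delta$. Choose an even integer $k\ge6/\delta$, and put $b=2k+2$. Suppose that (3.4) holds with $r\le\varepsilon^{-\theta}$ along a sequence $\varepsilon\to0$. Define $\rho$ by $\varepsilon=\rho^{4+\delta}$, so that

$$r\le\rho^{3\delta-1}.\tag{3.5}$$

(1) We first normalize the factors, as in the rescaling argument of Briët et al. (2015). Partition $\mathcal X$ into finitely many Borel sets of small diameter, and replace $U$ on each by its value at one point. Then $U$ takes finitely many values, and (3.4) holds with $2\varepsilon$.

Compress $U$ and $V$ to the sum of the ranges of these values. This does not increase $r$, and the sum is nonzero for small $\varepsilon$ because $c\ne0$. Let $\bar U\succ0$ maximize the determinant on the convex hull of the values of $U$. Replace $U$ by $\bar U^{-1/2}U\bar U^{-1/2}$ and $V$ by $\bar U^{1/2}V\bar U^{1/2}$. First-order optimality of $\bar U$ gives $\operatorname{tr}U\le r$. Since $I$ is now a convex combination of values of $U$, (3.4) gives $\operatorname{tr}V\le C$.

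(2) Take $v$ and $Z=Z_v$ from Lemma 3.1. If $|s|\le2$ and $\|Y\|_F\le1$, then $(s-Yv,Y)\in\mathcal X$. Averaging (3.4) over $Y$ gives

$$|Z(s)\cdot V(v,t)-c(s-t)|\le2\varepsilon\qquad(|s|\le2,\ |t|\le1).\tag{3.6}$$

Fix a coordinate direction $i$. By Fubini's theorem and the one-dimensional Sobolev inequality, on almost every line in this direction $Z$ agrees almost everywhere with an $S_r^+$-valued $C^k$ function. The derivatives of that function up to order $k$ are bounded by a constant times its $H^{k+1}(R)$ norm. By Markov's inequality they are bounded by $M=1/\rho$, except on a set of lines of measure at most $Cr^2\rho^2\le C\rho^{6\delta}$.

On each remaining line apply Lemma 3.2 with $\sigma=\rho^\delta$. By (3.5), its exceptional set has measure $O(\rho^\delta\log(1/\rho))$. Also $\sqrt M\sigma^{k/2}\le\rho^{5/2}$. Let $\Delta_{\rho,i}$ denote the difference in direction $i$. We conclude that

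$$\|\Delta_{\rho,i}^kZ^{1/2}(s)\|\le C\rho^{5/2},\qquad i=1,\dots,a,\tag{3.7}$$

for all $s\in[-2,2]^a$ outside a set whose measure tends to zero.

(3) Let $\mathcal G=\{0,1,\dots,2k\}^a$. This set is finite and fixed. For small $\rho$ there is therefore a point $t\in\mathbb B$ such that (3.7) holds at $s=t+\rho j$ for every $j\in\mathcal G$. Put

$$\Psi(j)=\rho^{-2}Z(t+\rho j)^{1/2}V(v,t)^{1/2},\qquad j\in\mathcal G.$$

By (3.6), (3.7), the homogeneity of $c$ and the bound $\|V^{1/2}\|_F\le C$,

$$\|\Psi(j)\|_F^2=c(j)+O(\rho^\delta),\qquad\|\Delta_{1,i}^k\Psi(j)\|_F=O(\rho^{1/2}),$$

where the second estimate concerns the differences that stay inside $\mathcal G$.

The vectors $\Psi(j)$ span a space of dimension at most $|\mathcal G|$. Embed it isometrically in $R^{|\mathcal G|}$ and pass to a convergent subsequence. The limit $\bar\Psi$ satisfies $|\bar\Psi|^2=c$ on $\mathcal G$, and its $k$th differences vanish in each coordinate. Hence $\bar\Psi$ is the restriction of a polynomial mapping of degree less than $k$ in each variable.

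The polynomial $|\bar\Psi|^2-c$ has degree at most $2k$ in each variable and vanishes on $\mathcal G$. It is therefore zero. Thus $c$ is a sum of squares, a contradiction. □

### 3.4 A convex eigenvalue function with no small affine model

Convex forms that are not sums of squares were shown to exist by Blekherman (2009). We need a stronger property. The separating functional below is of the kind used for random tensors by Hopkins et al. (2015).

**Lemma 3.3** *For every positive integer $p$ there are an integer $a$ and a nonnegative quartic form $c$ on $R^a$ such that:*

*(i) $c$ is not a sum of squares;*

*(ii) for every subspace $E\subset R^a$ of dimension at most $p$, the polynomial $D^2c(s)[\eta,\eta]$ is a sum of squares of bilinear forms in $(s,\eta)\in R^a\times E$.*

*Proof* Let $G$ be a $d\times d\times d\times d$ array of independent standard Gaussian variables. By the standard Gaussian matrix and net estimates (Vershynin 2018), the following hold with probability tending to one as $d\to\infty$:

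- $\|G\|_F^2\ge d^4/2$;
- the three $d^2\times d^2$ flattenings of $G$ have operator norm at most $3d$;
- the norm $\gamma$ of $G$ as a 4-linear form is at most $C\sqrt d$.

Fix such a $G$. Put $a=4d$, write $s=(s^1,s^2,s^3,s^4)$ with $s^i\in R^d$, and define

$$c(s)=3p\gamma|s|^4+G(s^1,s^2,s^3,s^4).$$

Let $T$ be the symmetric 4-linear form of the second term. Its norm is at most $\gamma$. Take an orthonormal basis $(e_i)$ of $E$, write $\eta=\sum\eta_ie_i$, and put $u_i=\eta_is$. Then

$$D^2c(s)[\eta,\eta]=24p\gamma(s^\top\eta)^2+12\Big(p\gamma\sum_i|u_i|^2+\sum_{i,j}T(u_i,u_j,e_i,e_j)\Big).$$

The bracket is a positive semidefinite quadratic form in arbitrary vectors $u_i$, since the double sum is at least $-\gamma(\sum_i|u_i|)^2$. This proves (ii). In particular $c$ is convex, and hence nonnegative.

For a quartic form $q$, let $\langle G,q\rangle$ be the sum of $G_{ijkl}$ times the coefficient of $s^1_is^2_js^3_ks^4_l$ in $q$. With $\xi$ a standard Gaussian vector, put

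$$\Lambda(q)=\mathbb E\,q(\xi)-\langle G,q\rangle/(3d).$$

Let $\phi$ be a quadratic form. For $\alpha<\beta$ let $\phi^{\alpha\beta}$ be the matrix of its coefficients of $s^\alpha_is^\beta_j$. The bounds on the flattenings give

$$\langle G,\phi^2\rangle\le6d\big(\|\phi^{12}\|_F\|\phi^{34}\|_F+\|\phi^{13}\|_F\|\phi^{24}\|_F+\|\phi^{14}\|_F\|\phi^{23}\|_F\big)\le3d\,\mathbb E\,\phi(\xi)^2.$$

So $\Lambda$ is nonnegative on sums of squares. But

$$\Lambda(c)\le3p\gamma\cdot4d(4d+2)-d^3/6,$$

which is negative for large $d$. This proves (i). □

**Theorem 3.2** *For every $\theta\in(0,1/4)$ there are integers $m,n$, a subspace $\mathcal N\subset S_n$, and a polynomial mapping $A:R^m\to S_n$ of degree four that is matrix convex modulo $\mathcal N$, such that the function $f$ in (2.2) is finite and convex and*

$$\operatorname{sz}(f,\varepsilon)\ge\varepsilon^{-\theta}\qquad\text{for all sufficiently small }\varepsilon>0.$$

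*Proof* Fix $\theta'\in(\theta,1/4)$, and take $b$ from Theorem 3.1 for $\theta'$. Then take $a$ and $c$ from Lemma 3.3 with $p=b+1$. This order of choices is legitimate because $b$ does not depend on $a$.

Let $z(v,t)\in R^n$ be the vector of all monomials of degree at most two in $(v,t)\in R^b\times R^a$. Put

$$\mathcal N=\{N\in S_n:\ z(v,t)^\top Nz(v,t)\equiv0\}.$$

Write $X=(x,Y)$. Choosing Gram matrices linearly, we obtain a quartic mapping $A_0$ with

$$z(v,t)^\top A_0(X)z(v,t)=c(x+Yv-t).$$

The second derivative of $A_0$ in a direction $(x',Y')$ is a Gram matrix of

$$(v,t)\mapsto D^2c(x+Yv-t)[x'+Y'v,\ x'+Y'v].$$

The vector $x'+Y'v$ stays in a subspace of dimension at most $b+1$. By Lemma 3.3(ii), this polynomial is a sum of squares of polynomials of degree at most two. It thus has a positive semidefinite Gram matrix, and any two of its Gram matrices differ by an element of $\mathcal N$.

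It follows that

$$A(X,W)=A_0(X)-W,\qquad W\in S_n,$$

is matrix convex modulo $\mathcal N$ in the variable $(X,W)\in R^m$. By Lemma 2.2, $f$ is finite and convex. For $z=z(v,t)$ we have

$$f(X,W)\ge-z^\top Wz/|z|^2,\qquad f(X,A_0(X))\le0,\tag{3.8}$$

where the first inequality uses $c\ge0$.

Let $\Omega$ be a closed ball about the origin that contains $(X,A_0(X))$ for all $X\in\mathcal X$. After a dilation of the variables, it suffices to consider approximation on $\Omega$. Let a model (2.1) of size $r$ satisfy $|f-g|\le\varepsilon$ on $\Omega$. The set

$$\mathcal S=\{(X,W,\tau):\ (X,W)\in\Omega,\ \ \mathcal L(X,W,\tau',w)\succeq0\text{ for some }w\text{ and some }\tau'\le\tau\}$$

has a semidefinite representation of size $r+m+2$. By (3.8), it contains the points $(X,A_0(X),2\varepsilon)$ for $X\in\mathcal X$, and the affine functions

$$\ell_{v,t}(X,W,\tau)=z^\top Wz+(\tau+\varepsilon)|z|^2$$

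are nonnegative on it. Their values at those points are $c(x+Yv-t)+3\varepsilon|z|^2$, and $|z|$ is bounded on $\mathcal Y$. Lemma 2.1 and Theorem 3.1 now give $r+m+3>(C\varepsilon)^{-\theta'}$. Since $\theta'>\theta$, the assertion follows. □

*Remark 3.1* A maximum of $O(\varepsilon^{-m})$ supporting affine functions approximates $f$ within $\varepsilon$ on $\mathbb B$. So $\operatorname{sz}(f,\varepsilon)$ lies between two powers of $1/\varepsilon$. By comparison, a cutting-plane method minimizes this $f$ on $\mathbb B$ with $O(\log(1/\varepsilon))$ evaluations of its value and a subgradient, each of which is a semidefinite program of the fixed size $n$.

## 4 Matrix convex mappings of degree four

We now show that Theorem 3.2 would be false with $\mathcal N=\{0\}$.

### 4.1 Decomposition of the quartic part

**Proposition 4.1** *Let $H:R^m\to S_n$ be a matrix convex quartic form, and put $q_z=z^\top H(\cdot)z$. There are a constant $\kappa$ and finitely many bases of $R^m$ such that, for every $z\in R^n$, one of these bases $(e_i)$ satisfies*

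$$\max_i\,h_i^4\,q_z(e_i)\le\kappa\,q_z\Big(\sum_ih_ie_i\Big)\qquad\text{for all }h_1,\dots,h_m.\tag{4.1}$$

The reverse inequality, with the constant $m^4$, follows from (2.3). The quadratic analogue of the proposition is false, as $H(h)=hh^\top$ shows.

*Proof* Suppose that the assertion fails. By the compactness theorem of first-order logic, there are a real closed field $\mathbb K\supset R$ and $z\in\mathbb K^n$ such that (4.1) fails over $\mathbb K$ for every real basis and every real $\kappa$.

Every real closed extension of $R$ embeds over $R$ in a field of Hahn series $\sum_{\gamma\in\Gamma}a_\gamma\tau^\gamma$. Here $\Gamma$ is a divisible ordered abelian group, the coefficients are real, and the supports are well ordered (Kaplansky 1942). This field is real closed, and we take it as $\mathbb K$. By the Tarski principle, matrix convexity and the facts of Sect. 2.2 remain valid over $\mathbb K$.

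Let $\operatorname{val}$ denote the least exponent of a series, with $\operatorname{val}0=\infty$. Call a series *finite* if $\operatorname{val}\ge0$. The coefficient of $\tau^0$, written $\operatorname{st}$, is an order-preserving ring homomorphism from the finite series to $R$.

(1) For $e\in R^m$ put $\nu(e)=\frac14\operatorname{val}q_z(e)$. By (2.3), the sets $\{e:\nu(e)\ge\gamma\}$, $\gamma\in\Gamma\cup\{\infty\}$, form a chain of real subspaces. Choose a real basis $(e_i)$ that contains a basis of each of them, and put $\gamma_i=\nu(e_i)$. This choice has the following consequence:

$$\nu(e)=\gamma\quad\text{for every nonzero real combination $e$ of the vectors $e_i$ with }\gamma_i=\gamma.\tag{4.2}$$

The vectors with $\gamma_i=\infty$ lie in $\ker q_z$ and do not affect (4.1). Number the others $e_1,\dots,e_d$, and put

$$Tu=\sum_{i\le d}\tau^{-\gamma_i}u_ie_i.$$

By (2.3), $q_z(Tu)$ is finite for real $u$. So $q_z\circ T$ has finite coefficients, and $\bar q(u)=\operatorname{st}q_z(Tu)$ is a real convex quartic form. If $\ker\bar q=\{0\}$, then $q_z(Tu)\ge\beta\max_iu_i^4$ on $\mathbb K^d$ for some real $\beta>0$. This gives (4.1) with a real $\kappa$, contrary to the choice of $z$. It remains to show that $\ker\bar q=\{0\}$.

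(2) Choose a $\mathbb Q$-linear map $\phi:\Gamma\to R$ that separates the distinct values among $\gamma_1,\dots,\gamma_d$. Put $\Phi=\operatorname{diag}(\phi(\gamma_i))$. For real $s$, the map

$$\sum a_\gamma\tau^\gamma\ \longmapsto\ \sum a_\gamma e^{s\phi(\gamma)}\tau^\gamma$$

is an automorphism of $\mathbb K$ that fixes $R$ and preserves $\operatorname{val}$ and $\operatorname{st}$. Let $z_s$ be the image of $z$. For real $u$, the automorphism sends $q_z(Te^{s\Phi}u)$ to $q_{z_s}(Tu)$. Hence $q_{z_s}(Tu)$ is finite, with $\operatorname{st}q_{z_s}(Tu)=\bar q(e^{s\Phi}u)$.

Since $H\succeq0$, the series $z^\top H(Tu)z_s$ is finite too. Put $\pi_s(u)=\operatorname{st}\big(z^\top H(Tu)z_s\big)$. The real quartic form

$$u\ \longmapsto\ \begin{pmatrix}\bar q(u)&\pi_s(u)\\ \pi_s(u)&\bar q(e^{s\Phi}u)\end{pmatrix}\tag{4.3}$$

is matrix convex. Each coefficient of a product of Hahn series is a finite sum. Thus $\pi_s$ depends continuously on $s$, and $\pi_0=\bar q$.

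(3) Let $u\in\ker\bar q$ and $u_s=e^{-s\Phi}u$. The second derivative of (4.3) in the direction $u$ is positive semidefinite, and its first diagonal entry vanishes identically. Hence $\partial_u^2\pi_s\equiv0$. The other diagonal entry gives $\partial_{u_s}^2\pi_s\equiv0$ in the same way.

The quartic form $(\alpha,\alpha')\mapsto\pi_s(\alpha u+\alpha'u_s)$ therefore has degree at most one in each variable, so it is zero. In particular $\pi_s((u-u_s)/s)=0$. Letting $s\to0$ gives $\bar q(\Phi u)=0$.

Thus $\ker\bar q$ is invariant under $\Phi$. If it were nonzero, it would contain an eigenvector $u$ of $\Phi$. Such a vector is supported on indices with a common value $\gamma_i$, and then $\bar q(u)>0$ by (4.2). Hence $\ker\bar q=\{0\}$. □

### 4.2 Sums of squares on all scales

Fix $\kappa\ge1$. Let $\mathcal F_\kappa$ be the set of convex polynomials $F=F_2+F_3+F_4$ on $R^m$ with

$$\kappa^{-1}|h|^4\le F_4(h)\le\kappa|h|^4.$$

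No bound is imposed on $F_2$. In this subsection all constants depend only on $m$ and $\kappa$. At each scale $\rho$ we separate the directions of large curvature from the others, and remove the excess curvature as a sum of squares.

**Lemma 4.1** *There are constants $0<\beta\le C_1$ such that every $F\in\mathcal F_\kappa$ admits polynomials $R_\rho$, $\rho>0$, of degree at most four with the following properties:*

*(i) $F-R_\rho$, and $R_\rho-R_{\rho'}$ for $\rho'<\rho$, are sums of squares of polynomials of degree at most two;*

*(ii) $2\beta|h|_\infty^4\le R_\rho(h)\le C_1\rho^4$ whenever $|h|_\infty\le2\rho$.*

*Proof* Choose orthonormal coordinates with $F_2=\sum L_i^2h_i^2$ and $L_1\ge\dots\ge L_m\ge0$. We prove the estimates on the Euclidean ball $|h|\le2\sqrt m\,\rho$, which contains the cube in (ii).

On the subspace $h_1=\dots=h_{i-1}=0$, (2.4) gives $|F_3(h)|\le CL_i|h|^3$. So each monomial of $F_3$ whose least index is $i$ has a coefficient of modulus at most $CL_i$. Hence $F_3=2\sum L_ih_ib_i(h)$, where the $b_i$ are quadratic forms with bounded coefficients. Completing the squares gives

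$$F=\sum_i\xi_i^2+Q,\qquad\xi_i(h)=L_ih_i+b_i(h),$$

where $Q$ is a quartic form with bounded coefficients. For a large constant $K$ define

$$R_\rho=\sum_i\omega_i^2\xi_i^2+Q,\qquad\omega_i=\min\{1,K\rho/L_i\},$$

with $\omega_i=1$ if $L_i=0$. Property (i) is immediate. The upper bound in (ii) follows from $|\omega_i\xi_i|\le K\rho|h|+C|h|^2$.

For the lower bound put $\alpha^2=\sum\omega_i^2\xi_i(h)^2$. The constants $C$ in the rest of the proof do not depend on $K$. If $R_\rho(h)\ge|h|^4$, there is nothing to prove. Otherwise $\alpha\le C|h|^2$. Define $h'$ by

$$h_i'=h_i-\xi_i(h)/L_i\quad\text{if }L_i>K\rho,\qquad h_i'=h_i\quad\text{otherwise}.$$

Then $|h'-h|\le\alpha/(K\rho)\le C|h|/K$. For an index of the first kind, $\xi_i(h')=b_i(h')-b_i(h)$. For the other indices, $\xi_i(h')=\omega_i\xi_i(h)+b_i(h')-b_i(h)$. Thus $|\xi(h')|\le\alpha+C|h|^2/K$, and (2.4) gives

$$\frac{|h'|^4}{3\kappa}\le F(h')\le R_\rho(h)+\frac CK|h|^4.$$

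For large $K$ this proves the lower bound. □

The next construction reduces the variable modulo finer and finer lattices. It is related to the repeated folding of Ben-Tal and Nemirovski (2001). We will use the identity

$$a_0+\sum_{\alpha\ne0}a_\alpha u^\alpha=\Big(a_0-\sum_{\alpha\ne0}|a_\alpha|\Big)+\sum_{\alpha\ne0}|a_\alpha|\big(1+\operatorname{sign}(a_\alpha)u^\alpha\big).\tag{4.4}$$

It shows that, if $a_0\ge\sum_{\alpha\ne0}|a_\alpha|$, the polynomial is a sum of squares of multiples of $1$ and $\sqrt{1\pm u^\alpha}$ on $[-1,1]^m$.

**Lemma 4.2** *Let $\mathcal C=(-\frac12,\frac12)^m$ and $0<\varepsilon\le\frac12$. There is a space $\mathcal W$ of functions on $\mathcal C$, of dimension at most $C\log(1/\varepsilon)$, such that*

$$F(\cdot-y)+\varepsilon\in\Sigma(\mathcal W)\qquad\text{for all }F\in\mathcal F_\kappa\text{ and }y\in\mathcal C.$$

*Proof* Fix an integer $p\ge4$ with $\beta(p-2)^4\ge2C_1$. Put $\rho_j=p^{-j}$ and $\Gamma_j=p\rho_j\mathbb Z^m$, so that $\Gamma_j\subset\Gamma_{j+1}$. A *$j$-cube* is a translate of $[0,\rho_j)^m$ by an element of $\rho_j\mathbb Z^m$.

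Let $B_j$ be the union of the $j$-cube containing $y$ and its $3^m-1$ neighbors. Then

$$\{x:|x-y|_\infty<\rho_j\}\subset B_j\subset\{x:|x-y|_\infty\le2\rho_j\}.$$

In particular $\mathcal C\subset B_0$ and $B_{j+1}\subset B_j$. The translates of $B_j$ by $\Gamma_j$ are disjoint. Define

$$\varphi_j(x)=\begin{cases}R_{\rho_j}(x-\gamma-y),&x\in B_j+\gamma,\ \gamma\in\Gamma_j,\\ \beta\rho_j^4,&x\notin B_j+\Gamma_j.\end{cases}$$

By Lemma 4.1, $0\le\varphi_j\le C_1\rho_j^4$. The difference $d_j=\varphi_j-\varphi_{j+1}$ is $\Gamma_j$-periodic, and on each $(j+1)$-cube it is a polynomial of degree at most four. On $B_{j+1}$ it is a sum of squares of polynomials of degree at most two. We claim that

$$d_j\ge\beta\rho_{j+1}^4\qquad\text{outside }B_{j+1}+\Gamma_j.\tag{4.5}$$

By periodicity there are three cases to check.

- If $x\notin B_j+\Gamma_j$, then $d_j(x)\ge(\beta p^4-C_1)\rho_{j+1}^4$.
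- If $x\in B_j$ and $x\notin B_{j+1}+\Gamma_{j+1}$, then $|x-y|_\infty\ge\rho_{j+1}$. So $d_j(x)\ge(2\beta-\beta)\rho_{j+1}^4$.
- If $x\in B_j\cap(B_{j+1}+\gamma)$ with $0\ne\gamma\in\Gamma_{j+1}$, then $|x-y|_\infty\ge(p-2)\rho_{j+1}$. So $d_j(x)\ge(2\beta(p-2)^4-C_1)\rho_{j+1}^4$.

This proves (4.5).

Let $s$ be a large constant integer, and call the $(j+s)$-cubes *cells*. Give each cell affine coordinates $u\in[-1,1)^m$. Since $|d_j|\le C_1\rho_j^4$ on every $(j+1)$-cube, the moduli of the nonconstant coefficients of $d_j$ on a cell sum to at most $Cp^{-s}\rho_j^4$. Fix $s$ so that this is at most $\beta\rho_{j+1}^4$.

For each class of cells modulo $\Gamma_j$, take the functions that vanish off the class and are given on it by $u^\alpha$ with $|\alpha|\le2$, or by $\sqrt{1\pm u^\alpha}$ with $|\alpha|\le4$. Let $\mathcal W_j$ be the span of all these functions. It has bounded dimension and does not depend on $F$ or $y$. By (4.4), (4.5) and the description of $d_j$ on $B_{j+1}$, we have $d_j\in\Sigma(\mathcal W_j)$. Identity (4.4) also gives $\varphi_j+C\rho_j^4\in\Sigma(\mathcal W_j)$.

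Choose $J=O(\log(1/\varepsilon))$ with $C\rho_J^4\le\varepsilon$. On $\mathcal C$ we have

$$F(x-y)+\varepsilon=(F-R_1)(x-y)+\sum_{j<J}d_j(x)+\big(\varphi_J(x)+\varepsilon\big).$$

So we may take for $\mathcal W$ the sum of $\mathcal W_0,\dots,\mathcal W_J$ and the polynomials of degree at most two. □

### 4.3 The affine model

**Theorem 4.1** *Let $A:R^m\to S_n$ be a matrix convex polynomial mapping of degree at most four. There is a constant $C$, depending on $A$, such that*

$$\operatorname{sz}(\lambda_1\circ A,\varepsilon)\le C\log^{m+1}(1/\varepsilon)\qquad(0<\varepsilon\le\tfrac12).$$

*Proof* The quartic part $H(h)=\lim_{t\to\infty}t^{-4}A(th)$ is matrix convex. Take the bases of Proposition 4.1. For each basis $(e_i)$ and all integers $0\le k_i\le\log_2(1/\varepsilon)$, consider the linear map

$$P:\ \sum_ih_ie_i\ \longmapsto\ \gamma\,(2^{-k_1}h_1,\dots,2^{-k_m}h_m).$$

The constant $\gamma>0$ is chosen so that $P\mathbb B\subset\mathcal C$ for all these maps. There are $O(\log^m(1/\varepsilon))$ of them.

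Let $|z|=1$. Each number $q_z(e_i)+\varepsilon$ lies in $[\varepsilon,C]$. By (2.3) and (4.1), one of the maps $P$ therefore satisfies

$$\kappa^{-1}|Ph|^4\le q_z(h)+\varepsilon|h|^4\le\kappa|Ph|^4,$$

with a new constant $\kappa$ independent of $z$ and $\varepsilon$. For $y\in\mathbb B$ put

$$F(h)=z^\top\big(A(y+h)-A(y)-DA(y)h\big)z+\varepsilon|h|^4.$$

Then $F\circ P^{-1}\in\mathcal F_\kappa$.

Take $\mathcal W$ from Lemma 4.2. Let $\mathcal W^*$ be the space of functions on $\mathbb B$ spanned by all the spaces $\mathcal W\circ P$, the polynomials of degree at most two, and the functions $\sqrt{1\pm x^\alpha}$ with $|\alpha|\le4$. Its dimension is $O(\log^{m+1}(1/\varepsilon))$. The function $F(x-y)+\varepsilon$ of $x$ lies in $\Sigma(\mathcal W^*)$ by Lemma 4.2, and $C\varepsilon-\varepsilon|x-y|^4$ lies there by (4.4). Adding them, we obtain

$$z^\top\big(A(x)-A(y)-DA(y)(x-y)\big)z+C\varepsilon\ \in\ \Sigma(\mathcal W^*)\qquad(y\in\mathbb B,\ |z|=1).\tag{4.6}$$

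We finish with the moment construction of Lasserre (2009) and Nie (2011). Let $(\psi_i)$ be a basis of $\mathcal W^*$. The span of the products $\psi_i\psi_j$ contains all polynomials of degree at most four. The linear functionals $\Lambda$ on this span with $\Lambda(1)=1$ and $\Lambda(x)=y$ can be parametrized affinely by $y$ and auxiliary variables $w$. Let $g(y)$ be the infimum of $\tau$ subject to

$$\operatorname{diag}\Big(\tau I-\Lambda(A),\ \big(\Lambda(\psi_i\psi_j)\big)_{i,j}\Big)\succeq0.$$

This is an affine model of size $n+\dim\mathcal W^*$.

Let $y\in\mathbb B$. Evaluation at $y$ is an admissible functional, so $g(y)\le\lambda_1(A(y))$. Conversely, every admissible $\Lambda$ is nonnegative on $\Sigma(\mathcal W^*)$. Applying it to (4.6) gives $\Lambda(A)\succeq A(y)-C\varepsilon I$, and hence $g(y)\ge\lambda_1(A(y))-C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. □

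## 5 Application

A BMI problem has the form

$$\min\ \zeta^\top u\quad\text{s.t.}\quad\lambda_1(\mathcal B(u))\le0,\qquad\mathcal B(u)=A_0+\sum_iu_iA_i+\sum_{i,j}u_iu_jB_{ij}.\tag{5.1}$$

Huang et al. (2017) treat the case in which the block matrix $[B_{ij}]$ is positive semidefinite, and they propose nonconvex problems as a next step. A standard approach to these is a hierarchy of semidefinite relaxations of the feasible set (Henrion and Lasserre 2006). Theorem 3.1 limits every such hierarchy, however its relaxations are constructed.

We use the form

$$c(p,q)=2\sum_{i=1}^3|p_i|^2\big(|q_i|^2+|q_{i+1}|^2\big)-\Big|\sum_{i=1}^3p_iq_i\Big|^2,\qquad q_4=q_1.\tag{5.2}$$

On $R^3\times R^3$ it is nonnegative and not a sum of squares (Choi 1975). By the triangle inequality it is also nonnegative on $\mathbb C^3\times\mathbb C^3$. Fix $0<\theta<\theta'<1/4$, put $a=6$, and take $b$ from Theorem 3.1 for $\theta'$.

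**Proposition 5.1** *Let $\mathcal K$ be a compact convex set. Suppose that there are points $u(X)\in\mathcal K$, uniformly bounded weights $\mu(X)\ge0$, and affine functions $\ell_{v,t}\ge0$ on $\mathcal K$ with uniformly bounded gradients, such that*

$$\mu(X)\,\ell_{v,t}(u(X))=c(x+Yv-t)\qquad\big(X=(x,Y)\in\mathcal X,\ (v,t)\in\mathcal Y\big).$$

*Then, for all small $\varepsilon$, every semidefinite representation of a set $\mathcal S$ within Hausdorff distance $\varepsilon$ of $\mathcal K$ has size $r\ge\varepsilon^{-\theta}$.*

*Proof* Choose $u'(X)\in\mathcal S$ within $2\varepsilon$ of $u(X)$. The functions $\ell_{v,t}+C\varepsilon$ are nonnegative on $\mathcal S$. Apply Lemma 2.1 to these points and functions, and multiply the first factor by $\mu(X)$. This gives (3.4) with error $C\varepsilon$ and matrices of order $r+1$. Hence $r+1>(C\varepsilon)^{-\theta'}$. □

**Theorem 5.1** *For every $\theta\in(0,1/4)$ there is a BMI (5.1), with a nonempty compact feasible set $\mathcal P$, that has the following property for all small $\varepsilon$. If a set $\mathcal S$ has a semidefinite representation of size $r$ and*

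$$\Big|\inf_{u\in\mathcal S}\zeta^\top u-\min_{u\in\mathcal P}\zeta^\top u\Big|\le\varepsilon\qquad\text{for all unit vectors }\zeta,$$

*then $r\ge\varepsilon^{-\theta}$.*

*Proof* Put $d=6(b+1)$, the number of coordinates of $X$. Introduce a variable $u_\alpha$ for each multi-index $\alpha\in\mathbb N^d$ with $1\le|\alpha|\le4$. Let $\mathcal B$ be the diagonal matrix with the entries

$$\pm(u_{\alpha+\alpha'}-u_\alpha u_{\alpha'})\quad(\alpha,\alpha'\ne0,\ |\alpha+\alpha'|\le4),\qquad u_\alpha^2-9\quad(|\alpha|=1).$$

Then $\mathcal P$ consists of the monomial vectors $u(X)=(X^\alpha)_\alpha$ with $X\in[-3,3]^d$. This cube contains $\mathcal X$. The polynomial $c(x+Yv-t)$ is an affine function $\ell_{v,t}$ of $u(X)$. It has bounded coefficients and is nonnegative on $\mathcal K=\operatorname{conv}\mathcal P$. Since $\mathcal S$ is convex, the hypothesis says that it is within Hausdorff distance $\varepsilon$ of $\mathcal K$. Proposition 5.1 applies with $\mu=1$. □

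In particular, the compact convex semialgebraic set $\operatorname{conv}\mathcal P$ has no semidefinite approximations of size polylogarithmic in $1/\varepsilon$. The theorem concerns relaxations that serve all linear objectives at once. It does not restrict methods that adapt to the objective.

The same argument gives a rate for the theorem of Fawzi (2021) in large dimension. Let $\operatorname{Sep}_d$ be the set of separable states, that is, the convex hull of the matrices $(\xi_1\otimes\xi_2)(\xi_1\otimes\xi_2)^*$ with unit vectors $\xi_1,\xi_2\in\mathbb C^d$.

**Corollary 5.1** *For every $\theta\in(0,1/4)$ there is a dimension $d$ such that, for all small $\varepsilon$, every semidefinite representation of a set within Hausdorff distance $\varepsilon$ of $\operatorname{Sep}_d$ has size at least $\varepsilon^{-\theta}$.*

*Proof* Put $d=3b+4$. Split $x$, $Y$ and $t$ into two blocks of three rows, and let $\xi_i(X)=(1,x_i,Y_i)\in R^d$ for $i=1,2$. Then $x_i+Y_iv-t_i=T_i\xi_i(X)$ for real matrices $T_i=T_i(v,t)$ that are bounded on $\mathcal Y$.

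By (5.2), $c(T_1\xi_1,T_2\xi_2)$ is a Hermitian form in $\xi_1\otimes\xi_2$, and it is nonnegative for all complex $\xi_1,\xi_2$. It thus defines a linear function $\ell_{v,t}\ge0$ on $\operatorname{Sep}_d$. Apply Proposition 5.1, taking for $u(X)$ the state of the normalized vector $\xi_1(X)\otimes\xi_2(X)$ and putting $\mu(X)=|\xi_1(X)|^2|\xi_2(X)|^2$. □

## 6 Conclusions

We have shown that a fixed convex eigenvalue problem with quartic data can need affine models of size exponential in the number of correct digits. The same holds for the convex hull of a fixed BMI. For mappings of degree at most four, matrix convexity in the Löwner order excludes this behavior and yields models of polylogarithmic size.

Three questions remain open. First, our upper bound does not cover matrix convex mappings of degree above four, because its proof uses that the quartic part does not depend on the base point. Second, we do not know whether some fixed semialgebraic set forces an exponent larger than $1/4$. Third, Lemma 3.1 needs many variables, so the lower bound does not reach the smallest known sets without a semidefinite representation, such as the copositive cone of order five.
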